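\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\uu}{\mathcal U}\newcommand{\vv}{\mathcal V}
\newcommand{\ph}{\varphi}\newcommand{\eps}{\varepsilon}\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Discrete Dubins Paths: Rigid Forms and a Constant-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{discrete Dubins path} is a shortest polygonal path between two configurations in the obstacle-free plane that turns by at most $\theta$ at each vertex and does not use edges shorter than $\ell$ to imitate a sharper turn. Eriksson-Bique, Kirkpatrick and Polishchuk showed that if $\theta\le\pi/2$ divides $2\pi$, then some such path is made of two discrete circular arcs joined by a segment, or of at most three arcs. This description leaves continuous parameters free.

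We prove, for every $\theta\in(0,\pi/2]$, that some shortest path has one of seven \emph{rigid} forms: once the numbers of edges in the arcs are given, only a bounded number of paths remain. We then compute an exact shortest path, in compressed form, with $O(1)$ operations on a real RAM with square roots, trigonometric functions, their inverses, and floor. The bound is independent of $\theta$, $\ell$ and the configurations.
\end{abstract}

\section{Introduction}
The route of a vehicle is often stored as a list of waypoints, so a limit on the turning radius has to be expressed through vertices and edges. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{ekp} proposed a way to do this, and showed that the resulting shortest paths resemble the smooth paths of Dubins~\cite{dubins}. One difference remains. Dubins' theorem is also an algorithm, since it leaves a few explicit candidates to compare. The discrete theorem leaves a continuum of candidates. This paper removes that difference. We begin by recalling the model of~\cite{ekp}.

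\paragraph{Turns and edges}
Fix $0<\theta\le\pi/2$ and $\ell>0$. An edge is \emph{short}, \emph{normal} or \emph{long} according as its length is less than, equal to or greater than $\ell$. It is an \emph{inflection} edge if the turns at its ends have opposite signs.

\begin{definition}
A polygonal path is \emph{curvature-constrained} if no turn exceeds $\theta$ in size, no two short edges are consecutive, and the two turns at the ends of each short non-inflection edge have total size at most $\theta$.
\end{definition}

Given the first condition, the third says that the signed turns at the ends of \emph{any} short edge have sum in $[-\theta,\theta]$. We allow vertices with zero turn; suppressing one violates no condition.

\paragraph{End conditions}
A \emph{configuration} $\uu=(u,U)$ is a point together with a vector of length $\ell$. Let $\vv=(v,V)$ be another. A path from $u$ to $v$ is \emph{feasible} if it is curvature-constrained with the \emph{pre-edge} from $u-U$ to $u$ and the \emph{post-edge} from $v$ to $v+V$ attached.\footnote{The path with no edges is allowed. If the two extra edges are tested one at a time, the only further feasible paths are single short edges. These are shortest, have form~I below, and are trivial to detect, so our two theorems hold under that reading too.}

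\begin{definition}
A \emph{discrete Dubins path} is a feasible path of minimum length.
\end{definition}

\subsection{Related work}
Dubins~\cite{dubins} proved that a shortest planar curve of bounded curvature is an arc--segment--arc or an arc--arc--arc curve. Other proofs appear in~\cite{rs,st,bcl,akr}.

The closest work is~\cite{ekp}. Its main theorem (Theorem~5.1 there) assumes that $\theta$ divides $2\pi$. It states that some discrete Dubins path is an arc--segment--arc path or a sequence of at most three arcs, an arc being a piece of a regular $(2\pi/\theta)$-gon with side $\ell$. The statement does not say how the polygons are rotated about $u$ and $v$, or how they meet, and no algorithm is given. A later paper by the same authors~\cite{ekp2} concentrates on paths without inflections. Different polygonal models are studied in~\cite{al}, for approximating smooth distances, and in~\cite{nefedov}, where the number of turns is prescribed. We know of no earlier finite candidate list for discrete Dubins paths.

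\subsection{Our approach}
In Section~\ref{sec:edges} we rewrite a path as a sequence of normal edges with one free vector, a \emph{connector}, in each gap. This makes all constraints on the angles linear. We work with an optimal representation that has as few normal edges as possible. In Section~\ref{sec:arcs} we define seven \emph{canonical} forms and show that they are rigid.

Section~\ref{sec:types} proves the main result, Theorem~\ref{thm:main}: for every $\theta\in(0,\pi/2]$, some discrete Dubins path is canonical. This contains the theorem of~\cite{ekp} and needs no divisibility. In the three-arc form it also shows that the orientations alternate, that the outer arcs continue the pre-edge and post-edge, and that the middle part turns by more than $\pi$. In Section~\ref{sec:alg} we locate the numbers of edges in the arcs and obtain the constant-time algorithm (Theorem~\ref{thm:alg}).

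We use no lemma of~\cite{ekp}, but we take from it the notion of a flush arc, the splitting of long edges, and the use of length-preserving deformations to simplify a path. Our multiplier lemma is a finite-dimensional counterpart of the maximum principle as used in~\cite{st,bcl}. Rearranging a path into another of equal length is also a familiar device in the smooth theory~\cite{rs}.

\section{Edges and connectors}\label{sec:edges}
Scale so that $\ell=1$, identify the plane with $\mathbb C$, and put $e(\ph)=\cos\ph+\ii\sin\ph$. Directions along a path are recorded as real \emph{angles} whose successive differences are the signed turns. We often use
\begin{equation}\label{eq:chord}
\sum_{j=0}^{n-1}e(t+j\theta)=M_n\,e\Big(t+\frac{(n-1)\theta}2\Big),\qquad M_n=\frac{\sin(n\theta/2)}{\sin(\theta/2)}.
\end{equation}
Note that $|M_n|\le\pi/\theta$, and that $M_n>0$ when $0<n\theta<2\pi$.

\subsection{Schemes}
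Fix an argument $\ph_0$ of $U$.

\begin{definition}
A \emph{scheme} of \emph{order} $k\ge0$ consists of angles $\ph_1,\dots,\ph_{k+1}$ and \emph{connectors} $w_j=r_je(\psi_j)$, $0\le j\le k$, such that $e(\ph_{k+1})=V$ and:
\begin{enumerate}
\item $\tau_j=\ph_{j+1}-\ph_j$ lies in $[-\theta,\theta]$;
\item $r_j\ge0$, and $\psi_j$ lies in the \emph{window} $J_j=[\max(\ph_j,\ph_{j+1})-\theta,\ \min(\ph_j,\ph_{j+1})+\theta]$;
\item $\sum_{j=1}^ke_j+\sum_{j=0}^kw_j=v-u$, where $e_j=e(\ph_j)$.
\end{enumerate}
Its \emph{trace} is the path from $u$ with edge vectors $w_0,e_1,w_1,\dots,e_k,w_k$, zero vectors omitted. Its \emph{cost} is $k+\sum r_j$. \emph{Gap} $j$ is \emph{empty} if $w_j=0$. It is \emph{tight} if $|\tau_j|=\theta$, and \emph{slack} otherwise.
\end{definition}

The window $J_j$ consists of the angles within $\theta$ of both $\ph_j$ and $\ph_{j+1}$. It contains these two angles, so the union $I$ of all windows is an interval. A window has length at most $\pi$, so the vectors allowed in a gap form a convex cone. Several of them can therefore be \emph{merged} into their sum at no extra cost.

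\begin{lemma}\label{lem:scheme}
There is a scheme of minimum cost. Its cost is at most $|v-u|+5\pi/\theta$, and its trace is a discrete Dubins path.
\end{lemma}
\begin{proof}
Every trace is feasible: connectors are separated by normal edges, and the angles of a connector and of its two neighbours differ pairwise by at most $\theta$.

Conversely, let $\ph_1,\dots,\ph_k$ be the angles of the non-short edges of a feasible path, and $\ph_{k+1}$ that of the post-edge. Each gap holds at most one short edge. Hence $|\tau_j|\le\theta$, and the angle of that short edge lies in $J_j$. Cut each long edge into a normal edge and a remainder, and merge the remainder with the short edge that follows it, if any. This gives a scheme whose cost is at most the length of the path.

For the bound, choose an argument $\beta$ of $V$ with $2\pi\le\beta-\ph_0<4\pi$. Let $k=\lceil(\beta-\ph_0)/\theta\rceil-1$, let $\ph_j=\ph_0+j\theta$ for $j\le k$, and let $\ph_{k+1}=\beta$. The windows cover all directions, so one connector completes the scheme. By~\eqref{eq:chord} the cost is at most $4\pi/\theta+|v-u|+\pi/\theta$. Schemes of at most this cost have bounded order and form a compact set for each order, so the minimum is attained.
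\end{proof}

\subsection{Reduced schemes}
Call a scheme \emph{reduced} if it has minimum cost and, subject to that, minimum order.

\begin{lemma}\label{lem:delete}
Let $1\le j\le k$ in a reduced scheme. Suppose that each non-zero connector among $w_{j-1},w_j$ has its angle within $\theta$ of both $\ph_{j-1}$ and $\ph_{j+1}$. Then $|\tau_{j-1}+\tau_j|>\theta$. In particular, $\tau_{j-1}$ and $\tau_j$ are non-zero and have the same sign.
\end{lemma}
\begin{proof}
Otherwise delete $\ph_j$ from the list. The vectors $w_{j-1},e_j,w_j$ are all allowed in the new gap. Merging them lowers the order without raising the cost.
\end{proof}

The hypothesis holds whenever both gaps are empty. When $\theta$ does not divide $2\pi$, a full loop need not close up and cannot simply be erased. We control loops by running them in the opposite order.

\begin{lemma}\label{lem:loop}
If a reduced scheme has $\ph_0<\dots<\ph_{k+1}$ and has $\nu\in\{0,1\}$ non-zero connectors, then $\ph_k-\ph_\nu<2\pi$.
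\end{lemma}
\begin{proof}
Suppose not, and let $j$ be the last index with $\ph_j<\ph_\nu+2\pi$. Then $\nu+3\le j<k$. Reverse the order of $e_{\nu+1},\dots,e_j$, using the angles
\[
\ph_0,\dots,\ph_\nu,\quad \ph_j-2\pi,\dots,\ph_{\nu+1}-2\pi,\quad \ph_{j+1}-4\pi,\dots,\ph_{k+1}-4\pi .
\]
The new turn in gap $\nu$ lies in $[-\theta,0)$. The new turn in gap $j$ is $(\ph_{j+1}-2\pi-\ph_\nu)-(\ph_{\nu+1}-\ph_\nu)$, a difference of two numbers in $[0,\theta]$. So all turns are legal, and the sum of the normal edges is unchanged.

The new turn is negative in gap $j-1$ and positive in gap $j+1$. Thus the sign conclusion of Lemma~\ref{lem:delete} fails at index $j$ or $j+1$. For $\nu=0$ this is a contradiction.

For $\nu=1$ the conclusion also fails at index $1$. The new window of gap $j$ has its lower end at or below $\ph_1-2\pi$, so the new windows cover $[\ph_1-2\pi,\ph_1]$. The connector therefore fits into some gap, and we again have a reduced scheme. Since $j\ge4$, one of the two offending edges has two empty gaps beside it, a contradiction.
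\end{proof}

\subsection{Variations}
We use the Fritz John rule in the following form~\cite[Theorem~6.1.1]{clarke}. Let $Q\subseteq\mathbb R^N$ be closed and convex, and let $f:\mathbb R^N\to\mathbb R$ and $g:\mathbb R^N\to\mathbb R^2$ be smooth. If $x^*$ minimizes $f$ on $Q\cap\{g=0\}$, then there are $\lambda\ge0$ and $p\in\mathbb R^2$, not both zero, such that $\lambda f-\langle p,g\rangle$ has non-negative derivative at $x^*$ in every direction $x-x^*$ with $x\in Q$.

A \emph{variation} assigns rates of change to $\ph_1,\dots,\ph_k$ and to the angles of the non-zero connectors. It is \emph{admissible} if a small positive step along it preserves $|\tau_j|\le\theta$ and keeps those connectors in their windows. It need not preserve the endpoint.

\begin{lemma}\label{lem:mult}
Consider a minimum-cost scheme with a non-zero connector. After a rotation of the plane, there is $\gamma\in[0,\pi/2]$ such that:
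\begin{enumerate}
\item[(a)] $\cos\psi\le\cos\gamma$ for all $\psi\in I$, with equality at the angle of every non-zero connector;
\item[(b)] every admissible variation satisfies $\sum\delta\ph_j\sin\ph_j+\sum r_j\,\delta\psi_j\sin\psi_j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose finitely many pairs $(j,\psi)$ with $\psi\in J_j$. For each, add to gap $j$ an extra connector with angle $\psi$ and length $0$. By merging, the scheme is still optimal when the extra connectors may vary too. Conditions 1 and 2 define a convex polyhedron $Q$ in the angles and lengths. Apply the rule with $f$ the cost and $g=0$ the endpoint condition.

Varying the lengths gives $\langle p,e(\psi)\rangle\le\lambda$ for the chosen angles, and $\langle p,e(\psi_j)\rangle=\lambda$ when $r_j>0$. Hence $p\ne0$, and we normalize to $|p|=1$, $0\le\lambda\le1$. An admissible variation extends to the connectors of length zero by keeping their angles in the moving windows; these angles do not affect the derivative. This gives (b) in coordinates where $p=1$.

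For each finite choice, the pairs $(p,\lambda)$ with these properties form a non-empty closed subset of $S^1\times[0,1]$. By compactness one pair works for all choices. Rotate so that $p=1$, and write $\lambda=\cos\gamma$.
\end{proof}

\section{Discrete arcs and canonical paths}\label{sec:arcs}
A \emph{left} (\emph{right}) \emph{arc} is a chain of $n\ge0$ normal edges in which every turn is $\theta$ to the left (right). Its \emph{chord}, the vector from its start to its end, is given by~\eqref{eq:chord}. An arc starting at $u$ is \emph{flush with} $\uu$ if it remains an arc of the same orientation when the pre-edge is added. Being flush with $\vv$ is defined with the post-edge. Empty arcs count as flush. The \emph{reverse} of a path runs from $(v,-V)$ to $(u,-U)$.

\subsection{The seven forms}
Below, $X,Y,Z$ are arcs, $s,s'$ are segments, and $Z$ is always flush with $\vv$.

\begin{definition}\label{def:canon}
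A feasible path is \emph{canonical} if it, or its reverse, has one of the following forms.
\begin{description}
\item[I.] $XsZ$, where $X$ is flush with $\uu$. The segment may be a point.
\item[II.] $XsZ$, where $X$ has $n\ge1$ edges, $s=xy$, and one of the following holds:
\begin{enumerate}
\item[(a)] the last edge of $X$ has the same direction as the edge (or post-edge) following $s$;
\item[(b)] $x\ne u\ne y$, the points $u,x,y$ are collinear, and $|n\theta-2\pi|\le\theta$;
\item[(c)] $x\ne u\ne y$, $s$ is normal, $n\theta\le2\pi+\theta$, all turns (including those at $u$ and $v$) have the same sign, and the two turns at $x$ and $y$ total more than $\theta$.
\end{enumerate}
\item[III.] $XsYs'Z$, where $X$ is flush with $\uu$, and $Y$ is non-empty and oriented oppositely to $X$ and $Z$. At each end of $s$ and $s'$ the path turns in the sense of the arc at that end. The sizes $t_1,\dots,t_4\in[0,\theta]$ of these turns, in order, satisfy
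\[\max(t_1,t_2)=\max(t_3,t_4)=\theta .\]
Each of $s,s'$ has length at most $1$, or at most $2$ if both of its turns equal $\theta$. The total turn from $s$ to $s'$ has size strictly between $\pi$ and $2\pi$. Finally, one of the following holds:
\begin{enumerate}
\item[(a)] $\min(t_1,t_2)\in\{0,\theta\}$;
\item[(b)] $t_1=t_4=\theta$ and $t_2=t_3$;
\item[(c)] $t_2=t_3=\theta$, $|s|=|s'|$, and $X$ does not end where $Z$ starts.
\end{enumerate}
\end{description}
\end{definition}

Forms I and II are arc--segment--arc paths. In form III, each of $s,s'$ is covered by the next sides of the arcs that it meets at the full angle $\theta$. The arcs of~\cite{ekp} may end with part of a side, so in that terminology form III is a sequence of at most three arcs.

\subsection{Canonical paths are rigid}
\begin{lemma}\label{lem:rigid}
Given $\uu$, $\vv$ and the numbers of edges in the arcs, there are $O(1)$ canonical paths.
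\end{lemma}
\begin{proof}
Fix the form and the orientations. The flush arcs are then known, which settles I. In II(a) the direction of the last edge of $X$ is known. In II(b) and II(c) we know $y\ne u$, and $x$ lies on the circle of radius $|M_n|>0$ about $u$. It also lies on the line $uy$, or on the unit circle about $y$, respectively. This leaves at most two points $x$, and each determines $X$ by~\eqref{eq:chord}.

In III, suppose that $Y$ is a left arc with $n$ edges. Measure angles from the edge (or pre-edge) preceding $s$. Let $\zeta$ be the vector from the end of $X$ to the start of $Z$ in this frame, and let $\Delta$ be the angle of the edge following $s'$. Then
\begin{align}
\Delta&=(t_2-t_1)+(n-1)\theta+(t_3-t_4),\label{eq:Delta}\\
\zeta&=|s|\,e(-t_1)+M_n\,e\big(t_2-t_1+\tfrac{n-1}2\theta\big)+|s'|\,e(\Delta+t_4).\label{eq:zeta}
\end{align}
We know $\Delta$ modulo $2\pi$, and it is within $2\theta$ of $(n-1)\theta$, so it has at most two values. In III(a) there are three possible pairs $(t_1,t_2)$, and \eqref{eq:Delta} then determines $(t_3,t_4)$. In III(b), \eqref{eq:Delta} determines $t_2=t_3$. In both cases $s$ and $s'$ are not parallel, so \eqref{eq:zeta} gives their lengths as affine functions of $\zeta$. In III(c), equation~\eqref{eq:zeta} becomes
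\begin{equation}\label{eq:sym}
\zeta=\rho\,e\big(\tfrac{n+1}2\theta-t_1\big),\qquad \rho=M_n+2|s|\cos\tfrac{(n+1)\theta}2\ne0 .
\end{equation}
The cosine is negative, because $\pi<(n+1)\theta<2\pi$. Given the sign of $\rho$, the direction of $\zeta$ determines $t_1$ and hence $t_4$, and $|\zeta|$ determines $|s|$.
\end{proof}

\section{Types of discrete Dubins paths}\label{sec:types}
Let $\nu$ be the least number of non-zero connectors in a reduced scheme. The reduced schemes attaining $\nu$ form a compact set. If $\nu\ge1$, we choose one that maximizes $\ph_1+\dots+\ph_k$, and take $\gamma$ from Lemma~\ref{lem:mult}. We use only the following consequence of this choice.
\begin{description}
\item[(T)] It is impossible to add $\eps$ to a non-empty block of $\ph_1,\dots,\ph_k$, for all small $\eps$ of both signs, and obtain reduced schemes with $\nu$ non-zero connectors by adjusting the connectors.
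\end{description}
We freely reflect the plane and reverse the path. Up to a rotation, these operations negate the angles and reverse their order, respectively. They preserve (T) and the statements of Section~\ref{sec:edges}. In the lemmas below, forms are understood up to reversal.

\subsection{No connector}
\begin{lemma}\label{lem:zero}
If $\nu=0$, some discrete Dubins path has form I or II(c).
\end{lemma}
\begin{proof}
For $k\le1$ the trace has form I, so let $k\ge2$. By Lemma~\ref{lem:delete} we may assume that all $\tau_j>0$ and $\tau_{j-1}+\tau_j>\theta$. The same then holds for every scheme of order $k$ with no non-zero connector and with the same $\ph_0,\ph_{k+1}$. Choose one of these with $\ph_1$ minimal. By Lemma~\ref{lem:loop},
\begin{equation}\label{eq:span}\ph_k-\ph_0<2\pi .\end{equation}
After a rotation, the Fritz John rule gives $\lambda,\mu\ge0$, not both zero, such that every admissible variation satisfies
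\[\lambda\,\delta\ph_1+\mu\sum\delta\ph_j\sin\ph_j\ge0 .\]

Let $G$ be the set of slack gaps among $1,\dots,k$. If $G\subseteq\{1\}$, the trace has form I with $s=e_1$. Assume otherwise. For $j\in G$ it is admissible to lower $\ph_1,\dots,\ph_j$ together. Hence $\mu>0$. Moreover
\begin{equation}\label{eq:open}e_1+\dots+e_j\ne0\qquad(j\in G),\end{equation}
since otherwise this lowering would keep the endpoint and decrease $\ph_1$.

For $j\in G$, lowering $\ph_j$ alone gives $\sin\ph_j\le0$. If also $j<k$, raising $\ph_{j+1}$ alone gives $\sin\ph_{j+1}\ge0$, so $[\ph_j,\ph_{j+1}]$ contains a multiple of $2\pi$. By~\eqref{eq:span} this multiple is the same for all such $j$, and we take it to be $0$. Thus $G\setminus\{k\}$ has at most two elements, and they are consecutive.

Suppose that $G=\{j\}$ or $G=\{j-1,j\}$, where $j\ge2$. Take $X=e_1\dots e_{j-1}$ and $s=e_j=xy$. Then $y\ne u$ by~\eqref{eq:open}. Also $x\ne u$: use \eqref{eq:open} if $j-1\in G$, and otherwise use $(j-1)\theta=\ph_j-\ph_1<2\pi$. The bound on the size of $X$ follows from~\eqref{eq:span}. So the trace has form II(c).

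In the remaining case $k\in G$ and $\min G\le k-2$. Then $\ph_0<0<\ph_k<2\pi$. Let $h=\max(G\setminus\{k\})$, so that $0\le\ph_{h+1}\le\theta$. The arc $e_{h+1}\dots e_k$, with $n=k-h$ edges, can be rotated both ways. Therefore
\[M_n\sin\tfrac12(\ph_{h+1}+\ph_k)=0 .\]
Since $\ph_{h+1}-\ph_0\ge\tau_0+\tau_1>\theta$, we have $n\theta=\ph_k-\ph_{h+1}+\theta<2\pi$, so $M_n>0$. It follows that $\ph_k=2\pi-\ph_{h+1}\ge2\pi-\theta$. Now \eqref{eq:span} gives $\ph_0>-\theta$, whence $\ph_2>0$. As $\ph_h\le0$, we get $h=1$ and $G=\{1,k\}$. The reverse of the trace is thus an arc with non-zero chord followed by one normal edge, and $u\ne v$ by~\eqref{eq:open}. It has form II(c) with $Z$ empty.
\end{proof}

\subsection{A connector parallel to the multiplier}
\begin{lemma}\label{lem:parallel}
If $\nu\ge1$ and $\gamma=0$, some discrete Dubins path has form I or II(b).
\end{lemma}
\begin{proof}
All non-zero connectors are positive real numbers and can be collected in one gap. So there is just one, say $w$. Let $W$ be the set of gaps whose window contains a multiple of $2\pi$. Moving $w$ to any gap of $W$ gives another reduced scheme satisfying (T).

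The angle of $w$ can always follow its window, and its sine is zero. So by Lemma~\ref{lem:mult}(b),
\begin{equation}\label{eq:free}\sum\delta\ph_j\sin\ph_j\ge0\end{equation}
for every variation of the $\ph_j$ that preserves $|\tau_j|\le\theta$.

\emph{Every slack gap lies in $W$.} Otherwise choose a slack gap $j\notin W$ and a gap $a\in W$ with $|a-j|$ minimal, say $j<a$. The gaps strictly between them are tight and outside $W$. Put $w$ in gap $a$, and shift the angles by a multiple of $2\pi$ so that $\ph_a,\ph_{a+1}\in[-\theta,\theta]$. Since $a-1\notin W$, we may assume after reflection that $\ph_{a-1}<-\theta$. Then $\ph_a<0$, and $\ph_j<\dots<\ph_a$ by Lemma~\ref{lem:delete}.

None of the windows $J_j,\dots,J_{a-1}$ contains $-2\pi$. This forces first $\ph_j>-2\pi$, and then $\ph_{j+1}>-2\pi+\theta$. Hence $(a-j)\theta<2\pi$, and the mean of $\ph_{j+1}$ and $\ph_a$ lies in $(-\pi,0)$. By~\eqref{eq:chord}, $\sin\ph_{j+1}+\dots+\sin\ph_a<0$. But $\tau_j<\theta$ and $\tau_a>-\theta$, so these angles can be raised together. This contradicts~\eqref{eq:free}.

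\emph{At most one slack gap.} Put $w$ in the slack gap if there is one. By Lemma~\ref{lem:delete}, the trace has form I.

\emph{At least two slack gaps.} Now $|W|\ge2$. For each $1\le j\le k$, either $w$ can be moved away from gaps $j-1$ and $j$, or $W=\{j-1,j\}$. Lemma~\ref{lem:delete} applies in both cases. So we may assume that the angles increase strictly, and Lemma~\ref{lem:loop} gives $\ph_k-\ph_1<2\pi$.

For a slack gap $j$, let $\omega_j$ be the multiple of $2\pi$ in $J_j$. Lowering $\ph_j$ and raising $\ph_{j+1}$ in~\eqref{eq:free} give, respectively,
\begin{equation}\label{eq:omega}
\omega_j-\theta\le\ph_j\le\omega_j\quad(j\ge1),\qquad \omega_j\le\ph_{j+1}\le\omega_j+\theta\quad(j<k).
\end{equation}
For slack gaps $i<j$ we get $\omega_i\le\ph_{i+1}\le\ph_j\le\omega_j$, and $\omega_j-\omega_i<2\pi+2\theta$. Thus the $\omega_j$ take at most two values. If $\omega_i=\omega_j$, then $j=i+1$ and $e_j$ has the direction of $w$. If there is only one value, we place $w$ next to this edge, and the two form the segment of a path of form I.

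Otherwise there are successive slack gaps $i<j$ with, say, $\omega_i=0$ and $\omega_j=2\pi$. If $i\ge1$ and $j<k$, then \eqref{eq:omega} gives $\ph_k-\ph_1\ge2\pi$, which is false. By symmetry let $i=0$. Then $X=e_1\dots e_j$ is an arc, and $|j\theta-2\pi|\le\theta$ by~\eqref{eq:omega}. It can be rotated both ways, so its chord is horizontal by~\eqref{eq:free}. Put $w$ in gap $j$. Let $s=xy$ consist of $w$, together with $e_{j+1}$ if gap $j+1$ exists and is slack. Then $s$ is horizontal, and the rest of the trace is an arc flush with $\vv$.

If $x=u$, then $j\theta=2\pi$. In that case $\ph_0$ and $\ph_{j+1}-2\pi$ both lie in $(\ph_1-\theta,\ph_1)$, and both are within $\theta$ of $0$. Erasing $X$ would leave a cheaper scheme. If $y=u$, then $Xs$ is a closed polygon whose turns with the edges before and after it are smaller than $\theta$. Rotating it about $u$ would contradict (T). So the trace has form II(b).
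\end{proof}

\subsection{Connectors at the extreme angles}
Now let $\nu\ge1$ and $\gamma>0$. By Lemma~\ref{lem:mult}(a), a shift by a multiple of $2\pi$ gives $I\subseteq[\gamma,2\pi-\gamma]$. Each non-zero connector is then \emph{low}, with angle $\gamma$, or \emph{high}, with angle $2\pi-\gamma$. The reflection $\ph\mapsto2\pi-\ph$ exchanges the two kinds.

Connectors of one kind can be collected in one gap, so there is at most one of each. If both occur, then $\gamma<\pi/2$, since two opposite connectors could both be shortened. Their angles then differ by more than $\pi\ge2\theta$, so their gaps are not adjacent.

\begin{lemma}\label{lem:extreme}
The following statements, and their images under reflection and reversal, hold.
\begin{enumerate}
\item[(i)] Let the low connector be in gap $a$. Then $\max(\ph_a,\ph_{a+1})=\gamma+\theta$. If $a\ge1$, then $\ph_{a-1}>\ph_a>\gamma$. If $a<k$, then $\ph_{a+2}>\ph_{a+1}>\gamma$.
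\item[(ii)] Every empty gap other than $0$ and $k$ is tight.
\item[(iii)] Suppose that gap $0$ is empty and slack, and that the first non-zero connector is low and lies in gap $a$. Then $\ph_a=\gamma+\theta$, and $e_1+\dots+e_a$ is a negative real number.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim says that $\gamma=\min J_a$. If $a\ge1$ and $\ph_{a-1}\le\gamma+\theta$, then $\ph_{a-1},\ph_{a+1},\gamma$ all lie in $[\gamma,\gamma+\theta]$. Since gap $a-1$ is empty, this contradicts Lemma~\ref{lem:delete}. So $\ph_{a-1}>\gamma+\theta\ge\ph_a$, and hence $\ph_a>\gamma$. The other side is symmetric.

(ii) By (i) and Lemma~\ref{lem:delete}, the angles are strictly monotone along each maximal run of empty gaps. They increase after a low connector and before a high one. They decrease before a low connector and after a high one.

Let gap $j$ be empty and slack, with $0<j<k$ and, say, $\tau_j>0$. Gap $j-1$ either is empty with $\tau_{j-1}>0$, or holds the low connector, in which case $\ph_j>\gamma$. Either way it is admissible to lower $\ph_j$ alone. So $\sin\ph_j\le0$, that is, $\ph_j\ge\pi$. Symmetrically, raising $\ph_{j+1}$ alone gives $\ph_{j+1}\le\pi$. This contradicts $\tau_j>0$.

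(iii) By (ii), $e_1\dots e_a$ is a right arc. We have $\ph_1+\theta=\max J_0\le2\pi-\gamma$ and $\gamma<\ph_a\le\gamma+\theta$. Hence $a\theta<2\pi$, and the mean $m=(\ph_1+\ph_a)/2$ lies in $(0,\pi]$. It is admissible to lower the whole arc, so $M_a\sin m\le0$. As $M_a>0$, we get $m=\pi$, which gives both claims.
\end{proof}

\begin{lemma}\label{lem:one}
If $\gamma>0$ and $\nu=1$, the trace has form I or II(a).
\end{lemma}
\begin{proof}
Assume that the connector is low and lies in gap $a$. If all empty gaps are tight, the trace has form I. Otherwise we may assume that gap $0$ is empty and slack, so Lemma~\ref{lem:extreme}(iii) applies.

If $\ph_{a+1}<\gamma+\theta$, it is admissible to lower $\ph_1,\dots,\ph_a$ and $\psi_a$ together. Lemma~\ref{lem:mult}(b) then gives $-r_a\sin\gamma\ge0$, which is false. So $\ph_{a+1}=\ph_a$. If gap $k$ were also empty and slack, both arcs would have horizontal chords. Lowering $\ph_1,\dots,\ph_k$ and $\psi_a$ together would give the same contradiction. Hence the second arc is flush with $\vv$, and the form is II(a).
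\end{proof}

\begin{lemma}\label{lem:two}
If $\gamma>0$ and $\nu=2$, the trace has form III.
\end{lemma}
\begin{proof}
Assume that the low connector $s$, in gap $a$, precedes the high connector $s'$. By Lemma~\ref{lem:extreme}, the trace is $XsYs'Z$ with right arcs $X,Z$ and a non-empty left arc $Y$. The four turns have the required senses, and $\max(t_1,t_2)=\max(t_3,t_4)=\theta$. The turn from $s$ to $s'$ is $2\pi-2\gamma\in(\pi,2\pi)$.

\emph{The outer arcs.} The connectors are linearly independent. After any small change of angles, a unique small change of their lengths restores the endpoint. If their angles are kept, horizontal components give
\begin{equation}\label{eq:cost}
(|s|+|s'|)\cos\gamma=\operatorname{Re}(v-u)-\sum_{j=1}^k\cos\ph_j .
\end{equation}
If gap $0$ were empty and slack, lowering the angles of $X$ would increase the sum, by Lemma~\ref{lem:extreme}(iii), and so lower the cost. Hence $X$ is flush, and likewise $Z$.

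\emph{The lengths.} If $|s|>1$, split off from $s$ a normal edge with angle $\gamma$. The new scheme has minimum cost and still has non-zero connectors at $\gamma$ and $2\pi-\gamma$. These two angles determine the multiplier in Lemma~\ref{lem:mult}(a), so the new windows also lie in $[\gamma,2\pi-\gamma]$. Two of them have lower ends $\ph_a-\theta$ and $\ph_{a+1}-\theta$. Thus $t_1=t_2=\theta$. If $|s|>2$, splitting off two edges creates the window $[\gamma-\theta,\gamma+\theta]$, which is impossible. The same holds for $s'$.

\emph{The middle arc.} Suppose that III(a) fails for the trace and for its reverse. Then each connector has one turn equal to $\theta$ and the other in $(0,\theta)$. Rotate $Y$ by $\eps$, let each connector keep its turn of size $\theta$, and adjust the two lengths. For small $|\eps|$ this gives a scheme. Its cost $f(\eps)$ has a minimum at $0$, and by (T) is not constant near $0$. Let $Y$ have $n$ edges and mean angle $m\in(0,2\pi)$.

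If $t_1=t_4=\theta$, the connectors keep their angles. By~\eqref{eq:cost},
\[f(\eps)=\text{const}-M_n\cos(m+\eps)/\cos\gamma .\]
So $M_n\ne0$ and $m=\pi$. This means $t_2=t_3$, which is III(b).

If $t_2=t_3=\theta$, then $m=\pi$, and rotating $sYs'$ rigidly is admissible in both directions. Lemma~\ref{lem:mult}(b) gives $(|s|-|s'|)\sin\gamma=0$. If $X$ ended where $Z$ starts, $f$ would be constant. So we have III(c).

Up to symmetry, the only other case is $t_1=t_3=\theta$. Here $s$ keeps the angle $\gamma$, and $s'$ has angle $\gamma+2\chi$ with $\chi=\pi-\gamma+\eps/2$. Write the chord of $Y$ as $(A+\ii B)e(\gamma+2\chi)$, and the vector from the end of $X$ to the start of $Z$ as $(A'+\ii B')e(\gamma)$. The real numbers $A,B,A',B'$ do not depend on $\eps$, and
\[|s|\,e(-\chi)+(|s'|+A+\ii B)\,e(\chi)=(A'+\ii B')\,e(-\chi).\]
Taking real parts gives $|s|+|s'|=A'-A+(B+B')\tan\chi$. So $f$ is constant or strictly monotone near $0$. Both are excluded, and this case does not occur.
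\end{proof}

\subsection{The structure theorem}
\begin{theorem}\label{thm:main}
Let $0<\theta\le\pi/2$ and $\ell>0$. For any two configurations in the plane, some discrete Dubins path between them is canonical in the sense of Definition~\ref{def:canon}, with lengths measured in units of $\ell$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scheme}, reduced schemes exist and their traces are discrete Dubins paths. Lemmas~\ref{lem:zero}, \ref{lem:parallel}, \ref{lem:one} and~\ref{lem:two} cover all possible values of $\nu$ and $\gamma$.
\end{proof}

The theorem cannot be extended to all shortest paths, and the arcs of an arc--segment--arc path cannot always be taken flush. The following example shows both. Its flexibility is the kind exploited in~\cite[Lemma~3.5]{ekp}.

\begin{proposition}\label{prop:flex}
Let $k\ge2$ and $(k+1)\theta\le\pi$, and fix $\uu$. There is a non-empty open set of configurations $\vv$, each reached by a $(k-2)$-dimensional family of shortest paths with $k$ normal edges and all turns in $(0,\theta)$. For almost every $\vv$ in this set, no shortest path has form I.
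\end{proposition}
\begin{proof}
Take all paths with $k$ normal edges whose $k+1$ turns lie in $(0,\theta)$ and total more than $k\theta$. The total is less than $\pi$, so any feasible path with the same end configurations also has net turn of size more than $k\theta$. By the proof of Lemma~\ref{lem:scheme}, it has at least $k$ non-short edges. Our paths are therefore shortest, and every shortest path consists of exactly $k$ normal edges.

Since $e_1,e_2$ are independent, the map $(\ph_1,\dots,\ph_{k+1})\mapsto\vv$ is a submersion into the three-dimensional space of configurations. Its image is open and its fibres have dimension $k-2$. A path of form I with $k$ normal edges has at most two turns different from $\pm\theta$. Such paths reach only a set of measure zero.
\end{proof}

\section{Computing a discrete Dubins path}\label{sec:alg}
We use a real RAM with unit-cost arithmetic, comparisons, square roots, trigonometric functions, their inverses, and floor. An arc is stored as its starting point, first direction, orientation and number of edges. A path with $O(1)$ arcs and segments can be measured and tested for feasibility in $O(1)$ time. All implied constants are absolute. To \emph{guess} a quantity means to try each of $O(1)$ values.

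\subsection{One integer parameter}
Let $P$ be a canonical shortest path. We guess its form and orientations, and whether it must be reversed. If an arc of $P$ has $n$ edges, then $P$ has length at least $n+|v-u|-\pi/\theta$. So $n\le6\pi/\theta$ by Lemma~\ref{lem:scheme}. The total turn of $P$ is thus bounded, and we guess the angle $\beta$ of the post-edge.

The vertices of an arc lie on a circle of radius $R=1/(2\sin(\theta/2))$. Let $\sigma,\sigma'\in\{\pm1\}$ be the orientations of $X,Z$, with $+1$ for left. Let $c,c'$ be the centres of the arcs with these orientations that are flush with $\uu,\vv$. The first of these arcs, taken with $a$ edges, ends at $x_a$. The second, taken with $b$ edges, starts at $y_b$. Here
\begin{align*}
x_a&=c+R\,e(\xi_a+\sigma\theta/2-\sigma\pi/2),&\xi_a&=\ph_0+\sigma a\theta,\\
y_b&=c'+R\,e(\eta_b-\sigma'\theta/2-\sigma'\pi/2),&\eta_b&=\beta-\sigma'b\theta .
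\end{align*}
The turn $\Delta=\eta_b-\xi_a$ between the two arcs lies in $\beta-\ph_0+\theta\mathbb Z$. Fixing $\Delta$ fixes $\sigma a+\sigma'b$, so $b$ becomes a function of $a$, and
\begin{equation}\label{eq:orbit}
\zeta(a):=(y_b-x_a)\,e(-\xi_a)=(c'-c)\,e(-\ph_0-\sigma a\theta)+\kappa
\end{equation}
with $\kappa$ independent of $a$. Thus $\zeta(a)$ moves along a circle with angular speed $\theta$. The conditions $0\le a,b\le6\pi/\theta$ confine $a$ to an interval.

\begin{lemma}\label{lem:integer}
Let $\Omega$ be a Boolean combination of $O(1)$ open or closed half-planes and discs. Let $F(\zeta)$ be an affine function, or a monotone function of $|\zeta|$. Consider the integers $a$, in a given interval of length $O(1/\theta)$, with $\zeta(a)\in\Omega$. If there are any, then in $O(1)$ time we can list $O(1)$ integers that include the least of them and one that minimizes $F(\zeta(a))$.
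\end{lemma}
\begin{proof}
Mark the ends of the interval. Mark the real $a$ at which $\zeta(a)$ meets a bounding line or circle, ignoring any that contains the whole orbit. Mark the extrema of the affine function, or of $|\zeta(a)|$, unless it is constant. The orbit is traversed $O(1)$ times, so there are $O(1)$ marks, each given by a closed formula. Between successive marks, membership in $\Omega$ is constant and $F(\zeta(a))$ is monotone. List the integers within distance $1$ of a mark.
\end{proof}

\subsection{Searching the forms}
For each form we construct $O(1)$ paths. If $P$ has that form, one of them is feasible and no longer than $P$.

\paragraph{Form I}
Here $|\Delta|\le2\theta$, so we guess $\Delta$. The path is feasible, with turn $\Delta$ across $s$, exactly when two conditions hold: $\zeta(a)$ lies in the cone of angles within $\theta$ of both $0$ and $\Delta$, and $|\zeta(a)|\ge1$ if $|\Delta|>\theta$. Its length is $a+b+|\zeta(a)|$.

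If $\sigma=\sigma'$, then $a+b$ is fixed and we minimize $|\zeta(a)|$. If $\sigma=-\sigma'$, increasing $a$ by one increases $a+b$ by two and changes $|y_b-x_a|$ by at most two. So the least feasible $a$ is best. Lemma~\ref{lem:integer} handles both cases.

\paragraph{Form II(a)}
The angle $\ph_1$ of the first edge lies in $\beta+\theta\mathbb Z$ and within $\theta$ of $\ph_0$. Guess it. Then $X$ is flush with $(u,e(\ph_1-\sigma\theta))$. Run the search for form I from this configuration, with $a\ge1$. The resulting feasible paths begin with a normal edge of angle $\ph_1$, so they are feasible from $\uu$ too.

\paragraph{Forms II(b) and II(c)}
The number $(\sigma n+\sigma'b)\theta$ is within $4\theta$ of $\beta-\ph_0$. So once $n$ is known, we can guess $b$ and apply the construction of Lemma~\ref{lem:rigid}. We try all $n$ with $|n\theta-2\pi|\le\theta$. This settles II(b), and also II(c) when $(n+1)\theta\ge2\pi$.

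Now consider II(c) with $(n+1)\theta<2\pi$ and, say, left turns. Let $t_1,t_2$ be the turns at $x,y$. If both equal $\theta$, then $P$ has form I, so assume they do not. Guess $K=n+b$, and for real $j$ define
\[g(j)=|y_{K+1-j}-u|^2-M_j^2 .\]
This is a known linear combination of $1$, $\cos j\theta$ and $\sin j\theta$. We show that it vanishes in $[n,n+1]$ but not identically.

The angle from the chord of $X$ to $s$ is $A=(n-1)\theta/2+t_1\le(n+1)\theta/2<\pi$, and $M_n\ge1$. The law of cosines gives
\[g(n+1)=2M_n\big(\cos A-\cos\tfrac{(n+1)\theta}2\big)\ge0,\]
strictly if $t_1<\theta$. Let $\delta=\theta-t_2$, so that $0\le\delta<t_1\le A$. If $s$ has angle $\psi$, then $y_{b+1}=x+e(\psi)-e(\psi-\delta)$. Therefore
\[g(n)=4\sin\tfrac\delta2\,\big(\sin\tfrac\delta2-M_n\sin(A-\tfrac\delta2)\big)\le0,\]
strictly if $\delta>0$, because $\delta/2<A-\delta/2<\pi-\delta/2$. This proves the claim. The function $g$ thus has $O(1)$ zeros in $[0,2\pi/\theta]$. We compute them and guess $n$.

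\paragraph{Form III}
Let $Y$ be a left arc with $n$ edges and centre $c''$. Let $s,s'$ have angles $\psi,\psi'$, and write $\psi'-\psi=2\pi-2\gamma$ with $0<\gamma<\pi/2$. Then $|n\theta-(2\pi-2\gamma)|\le\theta$. We first estimate $\gamma$ from $|c-c'|$. We have
\[(c''-c)\,e(-\psi)=|s|+\ii R\big(e(t_1-\theta/2)+e(t_2-\theta/2)\big).\]
The imaginary part lies in $[2R\cos(\theta/2),2R]$. The real part lies in $[-1,1]$, by the bound on $|s|$ and because $\max(t_1,t_2)=\theta$. Put $h=\sin(\theta/2)$ and $d=|c''-c|/(2R)$. Then $|d^2-1|\le h^2$, and the direction of $c''-c$ is within $\theta/2$ of $\psi+\pi/2$. The same holds for $d'=|c''-c'|/(2R)$, with $\psi'$ in place of $\psi$.

The angle $cc''c'$ is therefore $2\gamma'$, where $\gamma'\in[0,\pi/2]$ and $|\gamma'-\gamma|\le\theta/2$. With $q=|c-c'|/(4R)$, the law of cosines gives
\[q^2=\tfrac14(d-d')^2+dd'\sin^2\gamma' .\]
Here $|dd'-1|\le h^2$ and $|d-d'|\le h^2/\sqrt{1-h^2}\le h$. Setting $\gamma_0=\arcsin\min(1,q)$, we obtain
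\[\sin^2(\gamma'-\gamma_0)\le|\sin^2\gamma'-\sin^2\gamma_0|\le\tfrac54h^2 .\]
Hence $|\gamma'-\gamma_0|\le\theta$, and so $|n\theta-2\pi+2\gamma_0|\le4\theta$.

We now guess $n$, and then $\Delta$ using~\eqref{eq:Delta}. As $\sigma=\sigma'$, the sum $a+b$ is fixed, and it remains to minimize $|s|+|s'|$. Any non-negative lengths and any turns $t_i\in[0,\theta]$ satisfying \eqref{eq:Delta} and \eqref{eq:zeta} give a feasible path.

In III(a) and III(b) we guess the four turns as in Lemma~\ref{lem:rigid}, discarding guesses that violate the angle conditions of form III. Then $|s|$ and $|s'|$ are affine in $\zeta(a)$, and both must be non-negative. In III(c) we guess the sign of $\rho$ in~\eqref{eq:sym}. The conditions $t_1,t_4\in[0,\theta]$ confine $\zeta(a)\ne0$ to a cone. The length $|s|$ is a monotone affine function of $|\zeta(a)|$, and must be non-negative. Lemma~\ref{lem:integer} applies in all three cases.

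\subsection{The algorithm}
\begin{theorem}\label{thm:alg}
Given $\theta\in(0,\pi/2]$, $\ell>0$ and two configurations in the plane, a discrete Dubins path and its length can be computed exactly with $O(1)$ operations of the real RAM described above. The path is returned as at most three arcs and two segments. Its vertices can be listed in $O(1/\theta)$ further time.
\end{theorem}
\begin{proof}
Run all the searches, discard the infeasible results, and return the shortest remaining path. There are $O(1)$ guesses, and each takes $O(1)$ time. By Theorem~\ref{thm:main}, one of them matches a canonical shortest path $P$, and the corresponding search finds a feasible path no longer than $P$. Each arc of the output has at most $6\pi/\theta$ edges.
\end{proof}

\section{Conclusion}
For $0<\theta\le\pi/2$, the planar discrete Dubins problem reduces, like the smooth one, to comparing a bounded number of explicit paths. We have not shown that the list of seven forms is minimal, and we have not studied bit complexity. Schemes also make sense in higher dimensions, where a window becomes the intersection of two spherical caps. It would be interesting to know what replaces the seven forms there.

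\end{document}
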